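\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\def\bft{{\bf t}}
\def\pr{\mathop{\rm pr}\nolimits}
\def\given{\,|\,}
\def\ascf#1#2{{#1}^{\uparrow #2}}

\title{Tied pairs and the pilgrim process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dempsey and McCullagh characterized the pilgrim process as the only Markov
survival process, limits aside, whose predictive distributions are weakly
continuous in the data. We give a short, self-contained proof.
It is enough to break one tie between two observations.
The resulting equation says that the reciprocal toll rates form an arithmetic
progression, which is the defining property of the pilgrim process.
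The argument uses no higher-order differences of the characteristic index and
no binomial identities. It applies to any version of the predictive
distributions, and it accounts for both limiting cases.
\end{abstract}

\section{Introduction}

Event times are recorded to finite precision, so the difference between two
simultaneous failures and two failures a moment apart is often an accident of
measurement. A reasonable model should make nearly the same prediction in
both cases. For an infinitely exchangeable sequence $T_1, T_2, \ldots$, this
means that the conditional distribution of $T_{n+1}$ should depend
continuously on $T[n] = (T_1, \ldots, T_n)$. The requirement is a severe one
for the neutral to the right priors of Bayesian survival analysis (Doksum,
1974; Hjort, 1990), under which exact ties have positive probability.

Dempsey and McCullagh (2014a, 2017) showed that, among Markov survival
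processes, continuity singles out one two-parameter family, called the
harmonic or pilgrim process. The result is Theorem~4.2 of \emph{The pilgrim
process} (Dempsey and McCullagh, 2014b), and it motivates the multi-state
models of Dempsey (2021). Their proof compares $d$ tied failures with $d$
separate failures for arbitrary $d$. It shows that the resulting system of
difference equations has at most one solution with given initial values, and
then matches those values with a member of the family.

We start from the same comparison, but make it only for $d=2$. Let $\tau_r$ be
the rate at which a given unit fails alone, leaving $r$ survivors. In terms of
the reciprocals of these rates, continuity at a tied pair is the equation
\[
\frac1{\tau_{r+2}} - \frac1{\tau_{r+1}} = \frac1{\tau_{r+1}} - \frac1{\tau_r}.
\]
The pilgrim rates $\tau_r = \nu/(\rho+r)$ can then be read off, and need not
be known in advance.

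\subsection{Outline}

Section~\ref{process} defines the processes and gives the standard formula for
their predictive distributions, which is derived in
Appendix~\ref{app:basic}. Section~\ref{continuity} states and proves the
characterization. Section~\ref{literature} compares the proof with earlier
work. It also includes a brief proof of the link with the Ewens sampling
formula established in Dempsey and McCullagh (2014b).

\section{Markov survival processes}\label{process}

A \emph{Markov survival process} is an infinitely exchangeable sequence
$T_1, T_2, \ldots$ in $(0,\infty)$ such that, for each $n$, the risk set
$\{i \le n \colon T_i > s\}$ is a Markov chain in $s$ of the following kind.
When $r+d$ units are at risk, a specified $d$ of them fail together, and the
other $r$ survive, at a rate $\lambda(r,d) \ge 0$ depending only on $r \ge 0$
and $d \ge 1$. The \emph{characteristic index} $\zeta(n)$ is the total jump
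rate with $n$ units at risk, so $\zeta(0)=0$. We call $\tau_r = \lambda(r,1)$
the \emph{toll rate}. Since $T_1$ is finite, $\tau_0 > 0$.

For a configuration $\bft = (t_1, \ldots, t_n)$, let $s_1 < \cdots < s_k$ be
the distinct values and $d_1, \ldots, d_k$ their multiplicities. Put
$R(s) = \#\{i \colon t_i > s\}$ and $r_j = R(s_j)$. We call
$\bft \in (0,\infty)^n$ \emph{attainable} if $\lambda(r_j,d_j) > 0$ for
every~$j$. Almost surely, $T[n]$ is attainable.

Write $S(x \given \bft) = \pr(T_{n+1} > x \given T[n] = \bft)$. The predictive
distributions are \emph{weakly continuous} if, for each $n$, some version of
this conditional distribution is a continuous function of
$\bft \in [0,\infty)^n$ in the topology of weak convergence.

The formulas in the next lemma hold for every Markov survival process. They
appear in Dempsey and McCullagh (2014a, Section~2), and the original proof
takes them as given.

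\begin{lemma}\label{basic}
The rates satisfy
\begin{equation}\label{consistency}
\lambda(r,d+1) = \lambda(r,d) - \lambda(r+1,d), \qquad
\tau_r = \zeta(r+1) - \zeta(r).
\end{equation}
A version of the predictive distribution is given, for attainable $\bft$, by
\begin{equation}\label{predictive}
S(x \given \bft) = \exp\Bigl(-\int_0^x \tau_{R(s)}\, ds\Bigr)
\prod_{j \colon s_j \le x} \frac{\lambda(r_j+1,d_j)}{\lambda(r_j,d_j)} .
\end{equation}
Every weakly continuous version agrees with \eqref{predictive} at all
attainable $\bft$.
\end{lemma}

By \eqref{consistency}, the toll rates determine the process. The
\emph{pilgrim process} with parameters $\rho, \nu > 0$ is the one for which
\begin{equation}\label{pilgrim}
\tau_r = \frac{\nu}{\rho + r}, \qquad\hbox{equivalently}\qquad
\zeta(n) = \nu\bigl(\psi(n+\rho) - \psi(\rho)\bigr),
\end{equation}
where $\psi$ is the digamma function. With $\tau_0 = \nu/\rho$ held fixed, the
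family has two limits. As $\rho \to \infty$, the toll rate becomes constant,
so $\lambda(r,d) = 0$ for $d \ge 2$ and the times are iid exponential. As
$\rho \to 0$, we get $\lambda(r,d) = 0$ for $r \ge 1$, so all units fail at
one common exponential time.

\section{Weak continuity of predictions}\label{continuity}

\begin{theorem}[Dempsey and McCullagh, 2014a,b]\label{main}
The Markov survival processes with weakly continuous predictive distributions
are precisely the pilgrim processes \eqref{pilgrim} and their two limits.
\end{theorem}

\begin{proof}
\emph{Necessity.} By \eqref{consistency}, $\lambda(r,d)$ is non-increasing in
$r$, and $\lambda(r,2) = \tau_r - \tau_{r+1}$. Thus $\tau_1 = 0$ forces
$\tau_r = 0$ for all $r \ge 1$, and $\tau_1 = \tau_0$ forces
$\lambda(r,2) = 0$ for all $r$. These are the two limits. Otherwise
$\tau_0 > \tau_1 > 0$.

Suppose inductively that $\tau_0 > \cdots > \tau_{r+1} > 0$. Take two failures
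at times $1$ and $1+\epsilon$, with $0 \le \epsilon < 1$, followed by $r$
failures at fixed distinct times greater than $2$. These configurations are
attainable, because they involve only the rates $\tau_0, \ldots, \tau_{r+1}$
and $\tau_r - \tau_{r+1}$. Evaluate \eqref{predictive} at $x = 2$, where it has
no jump. The exponential factor is positive and continuous in $\epsilon$. The
product is $\lambda(r+1,2)/\lambda(r,2)$ for $\epsilon = 0$, and
$(\tau_{r+2}/\tau_{r+1})(\tau_{r+1}/\tau_r)$ for $\epsilon > 0$. Weak
continuity therefore gives
\begin{equation}\label{pair}
\frac{\tau_{r+1} - \tau_{r+2}}{\tau_r - \tau_{r+1}} = \frac{\tau_{r+2}}{\tau_r}.
\end{equation}
The two numerators have the same sign and their sum is $\tau_{r+1} > 0$. Hence
both are positive, and the induction continues. Multiplying \eqref{pair} by
$(\tau_r - \tau_{r+1})/(\tau_{r+1}\tau_{r+2})$ gives
\begin{equation}\label{progression}
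\frac1{\tau_{r+2}} - \frac1{\tau_{r+1}} = \frac1{\tau_{r+1}} - \frac1{\tau_r}
\qquad (r \ge 0).
\end{equation}
So $1/\tau_r$ is a positive, increasing arithmetic progression, that is,
$1/\tau_r = (\rho + r)/\nu$ for some $\rho, \nu > 0$.

\smallskip
\emph{Sufficiency.} Write $\ascf a d = a(a+1)\cdots(a+d-1)$. Since
$1/\ascf a d - 1/\ascf{(a+1)}{d} = d/\ascf{a}{(d+1)}$, equations
\eqref{consistency} and \eqref{pilgrim} give
$\lambda(r,d) = \nu\,(d-1)!/\ascf{(\rho+r)}{d}$ by induction on $d$. The $j$th
factor in \eqref{predictive} is then $(\rho + r_j)/(\rho + r_{j-1})$, where
$r_0 = n$, and the product telescopes:
\begin{equation}\label{closed}
S(x \given \bft) = \frac{\rho + R(x)}{\rho + n}\,
\exp\Bigl(-\int_0^x \frac{\nu\, ds}{\rho + R(s)}\Bigr).
\end{equation}
This is a survivor function for every $\bft \in [0,\infty)^n$. If $s$ is not a
component of $\bft$, then $R(s)$ is unchanged by small perturbations of
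$\bft$. By bounded convergence, \eqref{closed} is continuous at $\bft$ for
every $x$ that is not a component of $\bft$, which gives weak continuity.
In the two limits the predictive distribution is, respectively, a fixed
exponential distribution and the point mass at $t_1$. Both are continuous
in~$\bft$.
\end{proof}

\begin{remark}
The appearance of reciprocals has a statistical explanation. When two adjacent
failures with $r$ survivors are merged, the factor $\tau_{r+1}\tau_r$ in the
joint density \eqref{density} is replaced by $\lambda(r,2)$. The density of an
exact tie, relative to that of a near tie, is therefore
\[
\frac{\lambda(r,2)}{\tau_r\,\tau_{r+1}} = \frac1{\tau_{r+1}} - \frac1{\tau_r}.
\]
If the two cases lead to the same prediction, a further observation cannot
alter these odds. But a further unit that outlives the pair changes $r$ to
$r+1$. So the odds do not depend on $r$, which is \eqref{progression}.
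\end{remark}

\begin{remark}
The original statement mentions only the iid limit. In the limit $\rho \to 0$
no two times differ, and \eqref{predictive} is undefined at configurations
with unequal components. If that process is excluded by requiring
$\pr(T_1 \ne T_2) > 0$, Theorem~\ref{main} gives exactly the original list.
\end{remark}

\section{Connections with earlier work}\label{literature}

\subsection{The original proof}

The closest argument, and the only earlier one known to us, is that of Dempsey
and McCullagh. Our comparison refers to the arXiv texts (2014a, Section~2.8;
2014b, Appendix~A.1). Two ideas used above are theirs: that continuity amounts
to comparing tied failures with separated ones, and that the hazard atoms of
the pilgrim process add when failures merge. They express continuity as
\begin{equation}\label{general}
\frac{(\Delta^d \zeta)(r+1)}{(\Delta^d \zeta)(r)} =
\frac{(\Delta \zeta)(r+d)}{(\Delta \zeta)(r)} \qquad (r \ge 0,\ d \ge 1),
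\end{equation}
where $\Delta$ is the forward difference, and they observe that this condition
fixes all the toll rates once the first two are given.

To establish that observation, they expand the differences as alternating
binomial sums and regard \eqref{general} as a linear equation for the last
value of $\zeta$ that occurs. A separate argument is devoted to the
possibility that the leading coefficient vanishes. They then bound
$\zeta(2)/\zeta(1)$ and match each admissible value with a value of $\rho$.
The iid case takes a second proposition and a binomial lemma.

Equation \eqref{pair} is the case $d = 2$ of \eqref{general}. The contribution
here is to notice that this case suffices, and that it is linear with constant
coefficients in $1/\tau_r$. This removes the binomial expansions, the
vanishing coefficient and the matching of parameters. Monotonicity of
$\lambda(r,2)$ replaces the second proposition and its lemma.

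\subsection{Bayesian survival analysis}

The pilgrim process is the sequence obtained by sampling from a homogeneous
beta process, and \eqref{closed} is the corresponding Bayes estimate of the
survivor function (Hjort, 1990). As $\rho \to 0$ with $\nu/\rho$ fixed, it
tends to $R(x)/n$, the Kaplan--Meier estimate for uncensored data. Walker and
Muliere (1999) give a different predictive characterization of neutral to the
right priors, based on a sufficientness postulate. The recursion
\eqref{consistency} is familiar from coalescents with multiple collisions
(Pitman, 1999) and from regenerative compositions (Gnedin and Pitman, 2005).
There it leads to an integral representation of the rates, which we have not
needed.

\subsection{The Ewens sampling formula}

Dempsey and McCullagh (2014b, Sections~6 and~7) also study a generalized
pilgrim process, with rates proportional to
$\Gamma(r+\rho)\Gamma(d+\beta)/\Gamma(r+d+\rho+\beta)$. For $\beta = 1$, a
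specified $d$ of $n$ units are the first to fail with probability
$c_n\, \ascf{\rho}{(n-d)}\, d!$, where $c_n$ does not depend on $d$.

\begin{theorem}[Dempsey and McCullagh, 2014b]\label{ewens}
For $\beta = 1$, the partition $B$ of $\{1,\ldots,n\}$ into sets of tied units
has the Ewens distribution
\[
p_n(B) = \frac{\rho^{\# B}}{\ascf \rho n} \prod_{b \in B} \Gamma(\# b).
\]
\end{theorem}

\begin{proof}
The case $n = 0$ is trivial. For $n \ge 1$, condition on the block that fails
first. By the Markov property and induction, the probability of $B$ is
\[
\sum_{b \in B} c_n\, \ascf{\rho}{(n - \# b)}\, (\# b)!\;
p_{n - \# b}(B \setminus \{b\})
= c_n\, \rho^{\# B - 1} \prod_{a \in B} \Gamma(\# a) \sum_{b \in B} \# b .
\]
The last sum equals $n$, so this distribution is proportional to the Ewens
distribution, and hence equal to it.
\end{proof}

This proof avoids evaluating $c_n$ and summing over all orderings of the
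blocks, but we claim no novelty for it. The ordered form of the Ewens formula
goes back to Donnelly and Joyce (1991), and conditioning on the first block is
the basic device of Gnedin and Pitman (2005).

\section{Summary}

In a Markov survival process, the odds of an exact tie against a near tie are
the increments of the reciprocal toll rate. Continuity of predictions at a
tied pair makes these increments constant, and this identifies the pilgrim
process. Conversely, the predictive survivor function of the pilgrim process
telescopes to an expression that is continuous at ties of every size.

\appendix

\section{Technical arguments}

\subsection{Proof of Lemma~\ref{basic}}\label{app:basic}

Among $r+d$ units, the probability that a specified $d$ have failed by time
$\epsilon$ and the other $r$ have not is $\lambda(r,d)\epsilon + o(\epsilon)$,
since two or more jumps have probability $O(\epsilon^2)$. Split this event
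according to whether one additional unit has failed by time $\epsilon$. This
gives $\lambda(r,d) = \lambda(r,d+1) + \lambda(r+1,d)$. Similarly,
\[
\tau_r\,\epsilon + o(\epsilon)
= \pr(T_1, \ldots, T_r > \epsilon,\ T_{r+1} \le \epsilon)
= e^{-\zeta(r)\epsilon} - e^{-\zeta(r+1)\epsilon},
\]
so $\tau_r = \zeta(r+1) - \zeta(r)$. This proves \eqref{consistency}.

Now fix an ordered partition of $\{1,\ldots,n\}$ into $k$ blocks. The
configurations in which these blocks fail in this order are parametrized by
the open cone $0 < s_1 < \cdots < s_k$. Multiplying the holding-time densities
and jump probabilities of the chain, we find that $T[n]$ has density
\begin{equation}\label{density}
\exp\Bigl(-\int_0^\infty \zeta(R(s))\, ds\Bigr) \prod_{j=1}^k \lambda(r_j,d_j)
\end{equation}
on this cone, with respect to $ds_1 \cdots ds_k$.

Require in addition that $T_{n+1} > x$. Up to time $x$, the chain on $n+1$
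units makes the same jumps with one extra survivor. After time $x$, the
$R(x)+1$ units at risk evolve as a fresh sample, by the Markov property.
Ignoring unit $n+1$ from then on leaves a fresh sample of size $R(x)$. The
density of $T[n]$ on the event $T_{n+1} > x$ is therefore \eqref{density} with
$\zeta(R(s)+1)$ in place of $\zeta(R(s))$ for $s \le x$, and
$\lambda(r_j+1,d_j)$ in place of $\lambda(r_j,d_j)$ for $s_j \le x$. Dividing
by \eqref{density} and using \eqref{consistency} gives \eqref{predictive}.

Finally, on a cone of attainable configurations the density \eqref{density} is
positive, so any version agrees with \eqref{predictive} Lebesgue-almost
everywhere, and hence on a dense set. The numbers $r_j$ and $d_j$ are constant
on the cone, so \eqref{predictive} is weakly continuous there. A weakly
continuous version must therefore agree with it on the whole cone. \qed

\end{document}
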